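\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{Tr}

\title{Finding a Hidden Dense Submatrix among Many Planted Submatrices at the Sharp Spectral Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a dense $m\times n$ block of a random $M\times N$ binary matrix whose other blocks have arbitrary unknown densities. Olanubi, Agar and Ames proved that a nuclear norm relaxation finds this block. Their condition on the density gap $\delta$ requires $\delta^2mn\gtrsim\sigma^2\max\{M,N\}\log(MN)$, where $\sigma^2$ is the noise variance. We replace the maximum by the geometric mean, remove the logarithm, and determine the constant. For dense matrices with polynomially many blocks, exact recovery is possible in polynomial time once
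\[
\delta^2mn\ge(1+\eps)\,\sigma^2\sqrt{MN}
\]
and the usual information-theoretic condition holds. The other blocks need not be distinguishable from each other, and no eigengap is assumed. We show that the constant $1$ is optimal for low-degree polynomials. A second algorithm, based on convex quadratic programming, reaches the $\sqrt{MN}$ scale up to a constant factor for all block sizes and densities, and covers the whole range of the earlier theorem.
\end{abstract}

\section{Introduction}

The \emph{densest submatrix problem} asks for the $m$ rows and $n$ columns of a binary matrix that together contain the most ones. It includes the clique and biclique problems, so it is NP-hard. It is also a basic model for finding cohesive groups in network data; see \cite{survey}.

Random instances are more tractable. If one dense block is planted in a background of constant density, convex relaxations recover it exactly \cite{AV,BA,CX,HWX}. Olanubi, Agar and Ames \cite{OAA} extended this to a background made of many blocks, each with its own density. Such a background is harder than a constant one. Row and column sums may carry no information. The mean matrix may have polynomially many singular values, some far above the noise level and some just below it.

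The guarantee of \cite{OAA} compares the planted block with the spectral norm of the noise, which is governed by the longer side of the matrix. We show that much weaker blocks can be found in the same model, and we locate the threshold.

\subsection{Contributions}

\begin{definition}[Planted submatrix model \cite{OAA}]
Fix partitions $(U_r)$ of $[M]$ and $(V_s)$ of $[N]$. The entries of $A\in\{0,1\}^{M\times N}$ are independent, with $\Pr(A_{ij}=1)=p_{rs}$ for $i\in U_r$ and $j\in V_s$. The block of interest is $(U_1,V_1)$. We write
\[
m=|U_1|,\qquad n=|V_1|,\qquad p=p_{11},\qquad p^*=\max_{(r,s)\ne(1,1)}p_{rs},\qquad P=\E A .
\]
\end{definition}

An event holds \emph{with high probability} (w.h.p.) if its complement has polynomially small probability. Our main result is simplest when all blocks have the same shape.

\begin{theorem}[Perfect recovery in the balanced model]\label{thm:bal}
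Fix $\eps\in(0,1/4)$. Let $A$ consist of a $k\times k$ grid of $m\times n$ blocks, with $M\le N\le M^{1/\eps}$ and $M^\eps\le k\le M^{1/2-\eps}$. Let $\sigma\in[\eps,1/2]$ satisfy $p_{rs}(1-p_{rs})\le\sigma^2$ for all $r,s$. There is a constant $C_\eps$ such that if
\[
p-p^*\ge\max\left\{\sqrt{\frac{(1+\eps)\sigma^2\sqrt{MN}}{mn}},\ \sqrt{\frac{C_\eps\log N}{m}}\right\},
\]
then w.h.p.\ $(U_1,V_1)$ is the unique densest $m\times n$ submatrix, and a polynomial-time algorithm finds it.
\end{theorem}

Theorem~\ref{thm:sharp} extends this to unequal blocks. Theorem~\ref{thm:all} removes the restrictions on sizes and densities at the cost of a constant factor. Compared with \cite{OAA}, the leading requirement on the squared gap falls by a factor of order $\sqrt{N/M}\,\log N$. Theorem~\ref{thm:low} gives a matching low-degree lower bound, including the constant. Proposition~\ref{prop:nuc} shows that no better analysis of the nuclear norm relaxation could give these results.

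\section{The Densest Submatrix Problem}

\subsection{The Nuclear Norm Relaxation and Its Limit}

After a slack variable is eliminated, the relaxation of \cite{BA,OAA} is
\begin{equation}\label{eq:nuc}
\min\ \|X\|_*+\gamma\ip{\1\1^T-A}{X}\quad\text{s.t.}\quad \1^TX\1=mn,\quad 0\le X_{ij}\le1 .
\end{equation}
The main theorem of \cite{OAA} (Theorem 2.1 there) assumes that $(U_1,V_1)$ has the smallest area, which means $|U_r|\ge m$ and $|V_s|\ge n$ for all $r,s$. With $N^*=\max\{M,N\}$ and $\tilde\sigma^2=p^*/(1-p^*)$, it shows that \eqref{eq:nuc} is exact for suitable $\gamma$ when
\begin{equation}\label{eq:old}
(p-p^*)^2\gtrsim\max\left\{\frac{\tilde\sigma^2N^*\log N^*}{mn},\ \frac{\max\{\tilde\sigma^2,1\}(\log N^*)^3}{\min\{m,n\}}\right\}.
\end{equation}
The factor $N^*$ is intrinsic to the program.

\begin{proposition}\label{prop:nuc}
Let $m<M$ and $n<N$. Let $\hat p$ and $\hat q$ be the densities of $A[U_1,V_1]$ and $A[U_1,V_1^c]$, and let some row outside $U_1$ contain $d$ ones. If $\1_{U_1}\1_{V_1}^T$ solves \eqref{eq:nuc} for some $\gamma\ge0$, then $(\hat p-\hat q)^2mn\ge(1-\hat p)^2d$.
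\end{proposition}

So even for a constant background, with probabilities bounded away from $0$ and $1$, the relaxation needs $(p-p^*)^2mn=\Omega(N)$.

\subsection{A Sharp Sufficient Condition for Perfect Recovery}

Our algorithms need a large gap only against the blocks that share rows or columns with $(U_1,V_1)$. Put
\[
\delta:=p-\max\{p_{r1},\,p_{1s}:\ r\ne1,\ s\ne1\}\ \ge\ p-p^*,
\]
where an empty maximum is $0$. We assume throughout that $\delta>0$ and $p^*\le p$.

Both algorithms are randomized and output a list of $m\times n$ submatrices. We count real arithmetic operations, and treat eigendecomposition and convex quadratic programming as polynomial-time primitives.

\begin{theorem}\label{thm:sharp}
For every $\eps\in(0,1/4)$ there are a constant $C_\eps$ and a polynomial-time algorithm, with input $(A,m,n,\sigma)$, for which the following holds. Suppose that $|U_r|\ge m$, $|V_s|\ge n$ and $p_{rs}(1-p_{rs})\le\sigma^2$ for all $r,s$, and that
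\[
\sigma\in[\eps,1/2],\qquad M\le N\le M^{1/\eps},\qquad M^{1/2+\eps}\le m\le M^{1-\eps}.
\]
If $\delta^2m\ge C_\eps\log N$ and
\begin{equation}\label{eq:sharp}
\delta^2mn\ge(1+\eps)\,\sigma^2\sqrt{MN},
\end{equation}
then the output contains $(U_1,V_1)$ with probability at least $1-C_\eps M^{-\eps/4}$.
\end{theorem}

For example, take $N=M^2$, $m=M^{3/4}$, $n=M^{5/4}$ and constant $p^*>0$. For large $M$, no gap satisfies \eqref{eq:old}, while Theorem~\ref{thm:sharp} needs only $\delta\ge(1+\eps)\sigma M^{-1/4}$.

\subsection{A Sufficient Condition for All Sizes and Densities}

\begin{theorem}\label{thm:all}
There are an absolute constant $C$ and a polynomial-time algorithm, with input $(A,m,n)$, for which the following holds. Let $L\ge\max\{1,\log(MN)\}$, and suppose that $|U_r|\ge m/2$ and $|V_s|\ge n/2$ for all $r,s$. If
\begin{subequations}
\begin{align}
\delta^2&\ge\frac{CpL}{\min\{m,n\}},\label{eq:I}\\
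\delta^2&\ge C\min\left\{\frac{\sqrt{(p^*M+L)(p^*N+L)}}{mn},\ \frac{p\sqrt{NL}}{n},\ \frac{p\sqrt{ML}}{m}\right\},\label{eq:II}
\end{align}
\end{subequations}
then the output contains $(U_1,V_1)$ with probability at least $1-e^{-L}$.
\end{theorem}

To solve the densest submatrix problem, we return the densest member of the list. The next lemma, which is standard (compare \cite{CX}), says when this is the planted block.

\begin{lemma}\label{lem:uniq}
If $(p-p^*)^2\min\{m,n\}\ge CpL$, then $(U_1,V_1)$ is the unique densest $m\times n$ submatrix with probability at least $1-e^{-L}$.
\end{lemma}

Theorem~\ref{thm:bal} follows from Theorem~\ref{thm:sharp} and Lemma~\ref{lem:uniq}. For large $N^*$ and $L=\log(MN)$, condition \eqref{eq:old} implies the hypotheses of both Theorem~\ref{thm:all} and Lemma~\ref{lem:uniq}, because $\sqrt{(p^*M+L)(p^*N+L)}\le p^*N^*+L$. Thus every parameter regime of the theorem of \cite{OAA} is covered.

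\subsection{A Matching Lower Bound}

Let $m\le M/4$, $n\le N/4$ and $0<\Delta\le\min\{q,1-q\}$. Under $\Pr_0$, the entries of $A$ are independent Bernoulli$(q)$ variables. Under $\Pr_1$, we choose $U_1$ and $V_1$ uniformly and independently, and sample $A$ with mean
\[
P=q\1\1^T+\Delta uv^T,\qquad u=\1_{U_1}-\tfrac mM\1,\qquad v=\1_{V_1}-\tfrac nN\1 .
\]
This is a planted submatrix model that meets our size assumptions, with $p-p^*=\Delta(1-m/M-n/N)$. If $M/m=N/n$ is an integer, subdividing the large blocks makes it balanced. It is the rectangular form of the degree-calibrated model in \cite{BB}.

\begin{theorem}\label{thm:low}
Let $\eps\in(0,1)$. If
\[
\frac{\Delta^2}{q(1-q)}\Big(\frac m{\sqrt M}+\sqrt D\Big)\Big(\frac n{\sqrt N}+\sqrt D\Big)\le1-\eps,
\]
then $(\E_1f)^2\le(4/\eps)\,\E_0f^2$ for every polynomial $f(A)$ of degree at most $D$.
\end{theorem}

Such a bound with $D\gg\log N^*$ is standard evidence, though not a proof, that no polynomial-time test distinguishes $\Pr_0$ from $\Pr_1$ with vanishing error \cite{KWB}. Under \eqref{eq:I}, a recovery algorithm would give such a test. Indeed, by Bernstein's inequality, w.h.p.\ the planted block has density above $q+\Delta/4$, while under $\Pr_0$ no $m\times n$ submatrix does.

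Fix $q$, and let $M^{1/2+\eps}\le m=o(M)$ and $N^{1/2+\eps}\le n=o(N)$ with $M\le N$. Near the threshold, $\delta\sim\Delta\to0$ and all variances tend to $q(1-q)=:\sigma^2$. Theorem~\ref{thm:low} then applies with $D=M^\eps$ as soon as $\delta^2mn\le(1-2\eps)\sigma^2\sqrt{MN}$. In this sense the constant in \eqref{eq:sharp} is optimal. The theorem also matches \eqref{eq:II} up to logarithms when $q\le1/2$ and either $m\ge\sqrt M$ or $n\ge\sqrt N$.

\subsection{Comparison with Existing Recovery Guarantees}

\emph{One planted block.} For square matrices with constant background, Chen and Xu \cite{CX} obtained the order $\delta m\gtrsim\sigma\sqrt N$. In the dense symmetric model with $\sqrt N\ll m\ll N/\log N$, the semidefinite program of Hajek, Wu and Xu \cite{HWX} succeeds at $\delta m\ge(2+\eps)\sigma\sqrt N$. That guarantee survives deletions in the background, so it extends to heterogeneous backgrounds. For $p^*\le1/2$, Theorem~\ref{thm:sharp} needs half that gap. Message passing reaches the smaller constant $e^{-1/2}$ in a constant Gaussian background \cite{HWXmp}. Theorem~\ref{thm:low} indicates that this is impossible when the background is heterogeneous.

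\emph{Clustering all rows.} The scale $\sqrt{MN}$ is known from bipartite block models with two communities \cite{FP,NST}. Qing \cite{Qing} allows more communities, under conditions on the smallest singular value and the condition number of the block matrix. Closest to Theorem~\ref{thm:all} are Giraud and Verzelen \cite{GV} and Even, Giraud and Verzelen \cite{EGV}, who identify the orders in \eqref{eq:II} for Gaussian and sub-Gaussian clustering. Their algorithmic guarantees have unspecified constants or logarithms, and require \emph{every pair} of clusters to be separated. The model of \cite{OAA} provides no such separation, and its full partition may be impossible to recover.

\emph{Spiked matrices.} The value $\sigma(MN)^{1/4}$ is the spectral threshold for a signal of fixed rank in homogeneous noise \cite{BGN,Fel}. Stephan and Zhu \cite{SZ} prove weak recovery at the analogous threshold for long, sparsely observed matrices of low rank. Theorem~\ref{thm:sharp} gives exact recovery at this threshold with polynomial rank, arbitrary singular values and unknown unequal variances.

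\subsection{Recovering Several Planted Submatrices}

Theorems~\ref{thm:sharp} and~\ref{thm:all} allow $p^*=p$. If several $m\times n$ blocks share the top probability and each satisfies \eqref{eq:I} and \eqref{eq:II} with $L=2\log(MN)$, then w.h.p.\ the list contains all of them. This serves the algorithmic purpose of Conjecture 2.1 of \cite{OAA} for such blocks. It does not settle that conjecture, which concerns the optimal set of \eqref{eq:nuc}.

\section{Derivation of the Recovery Guarantee for All Densities}\label{sec:all}

We prove Theorem~\ref{thm:all} first, since it is a subroutine for Theorem~\ref{thm:sharp}. The idea is to find a well-spread convex combination of rows whose mean imitates one row of $U_1$, as in the synthetic control method \cite{ADH}. This does not require clustering the other rows.

In this section $\lesssim$ hides absolute constants that do not depend on $C$, and w.h.p.\ means with failure probability $O(e^{-2L})$. Since $\delta\le p$, condition \eqref{eq:I} gives
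\begin{equation}\label{eq:big}
p\min\{m,n\}\ge\delta\min\{m,n\}\ge CL .
\end{equation}
In particular $L$ is large, so the total failure probability will be at most $e^{-L}$. The algorithm runs every construction below on both $A$ and $A^T$ and merges the lists.

\subsection{Concentration Inequalities}

Each of the following standard bounds fails with probability $O(e^{-10L})$.
\begin{itemize}
\item \emph{Bernstein} \cite{BLM}. A sum of independent centered variables, bounded by $R$ and of total variance $v$, has modulus $\lesssim\sqrt{vL}+RL$.
\item \emph{Convex concentration} \cite[Theorem 6.10]{BLM}. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables is at most its mean plus $O(\sqrt L)$.
\item \emph{Matrix Chernoff} \cite{Tropp}. Independent positive semidefinite matrices $X_a$, of dimension at most $e^L$ and norm at most $R$, satisfy $\|\sum X_a\|\lesssim\|\sum\E X_a\|+RL$. If the norm bound holds only w.h.p., we apply this to $X_a1\{\|X_a\|\le R\}$.
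\end{itemize}
The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gram}
Let $Z$ be an $M\times N$ matrix of independent centered Bernoulli variables with parameters at most $q$, and let $L\ge\max\{1,\log(MN)\}$. Then w.h.p.
\[
\|ZZ^T-\E ZZ^T\|\lesssim\sqrt{(qM+L)(qN+L)}+qM+L .
\]
In particular $\|Z\|^2\lesssim q(M+N)+L$.
\end{lemma}

The diagonal of a Gram matrix is biased by the unknown variances. We correct it by a nearest-neighbor device from \cite{PECOK,ZLZ}. For a matrix $B$ with rows $B_a$, let $\bar a$ be an index $b\ne a$ that minimizes $\max_{c\ne a,b}|\ip{B_a-B_b}{B_c}|$. Let $G(B)$ be $BB^T$ with each diagonal entry $(a,a)$ replaced by $\ip{B_a}{B_{\bar a}}$. Put $\hat D(B)=BB^T-G(B)$, a diagonal matrix.

\begin{lemma}\label{lem:twin}
Let $B$ have size at most $M\times N$, independent Bernoulli entries, and mean $Q$. Suppose every row of $Q$ occurs at least twice. Let $Z=B-Q$, and let $d$ be the largest row sum of $Q$. Then w.h.p.
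\[
\max_{a,b}|(G(B)-QQ^T)_{ab}|\lesssim\sqrt L\max_a\|Q_a\|+L,\qquad \|\hat D(B)-\E ZZ^T\|\lesssim\sqrt{dL}+L .
\]
\end{lemma}

\begin{proof}
By Bernstein's inequality, all off-diagonal errors are at most some $e_0\lesssim\sqrt L\max_a\|Q_a\|+L$. Choose $a'\ne a$ with $Q_{a'}=Q_a$. The choice $b=a'$ shows that the minimum defining $\bar a$ is at most $2e_0$. If $\bar a\ne a'$, the choice $c=a'$ gives $|\ip{Q_a-Q_{\bar a}}{Q_a}|\le4e_0$. This also holds if $\bar a=a'$. So the diagonal errors are at most $5e_0$.

Finally, $\hat D(B)_{aa}=\sum_jB_{aj}-G(B)_{aa}$ and $(\E ZZ^T)_{aa}=\sum_jQ_{aj}-\|Q_a\|^2$. Bernstein's inequality and $\|Q_a\|^2\le d$ give the second bound.
\end{proof}

\subsection{Sample Splitting and Rounding}

Assign each row at random to $I_1$ or $I_2$, and each column to $J_0$, $J_1$ or $J_2$. By \eqref{eq:big}, w.h.p.\ each $I_i$ contains at least a third of every row block and each $J_j$ at least a quarter of every column block. We fix such a split. Then
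\begin{equation}\label{eq:transfer}
\|x\|\le2\|x_{J_j}\|\quad\text{for every $x\in\R^N$ that is constant on column blocks.}
\end{equation}
Let $\mu\in\R^N$ be the common row of $P$ on $U_1$, and put
\[
\cH=\{h\in\R^{I_1}:\ 0\le h_a\le3/m,\ \1^Th=1\}.
\]
Every $h\in\cH$ has $\|h\|^2\le3/m$. The uniform distribution $h_0$ on $U_1\cap I_1$ lies in $\cH$. Call $h\in\cH$ \emph{accurate} if $\|P^Th-\mu\|\le\delta\sqrt n/100$, where $h$ is padded with zeros.

We round a vector $h$ by voting on withheld data, as in \cite{HWXmp}.
\begin{enumerate}
\item Let $\hat V$ be the $\lceil n/8\rceil$ columns $j\in J_2$ with the largest scores $(A^Th)_j$.
\item Rank the rows of $I_2$ by decreasing sum over $\hat V$.
\item For each initial segment of this ranking, take the $n$ columns of $A$ with the largest sums over the segment. Then take the $m$ rows with the largest sums over those columns. Add this submatrix to the list.
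\end{enumerate}

\begin{lemma}\label{lem:round}
If $h$ is accurate and depends only on the columns in $J_0\cup J_1$, then w.h.p.\ rounding lists $(U_1,V_1)$.
\end{lemma}

\begin{proof}
Let $x=P^Th-\mu$. By Bernstein's inequality and \eqref{eq:I}, each score is within $\delta/16$ of $\mu_j+x_j$. Fewer than $n/32$ columns have $|x_j|>\delta/16$. So at least $n/8$ columns of $V_1\cap J_2$ score at least $p-\delta/8$, and hence $\mu_j\ge p-3\delta/16-x_j$ for all $j\in\hat V$. The average of $|x_j|$ over $\hat V$ is at most $\|x\|\sqrt{8/n}\le\delta/16$. Thus $\mu$ has average at least $p-\delta/4$ over $\hat V$.

Since $\mu_j\le p-\delta$ outside $V_1$, at least three quarters of $\hat V$ lie in $V_1$. Every row of $P$ outside $U_1$ therefore has average at most $p-3\delta/4$ over $\hat V$. The matrix $A[I_2,J_2]$ is independent of $\hat V$, so by Bernstein's inequality $U_1\cap I_2$ is an initial segment of the ranking. Bernstein's inequality for the fixed sets $U_1\cap I_2$ and $V_1$ shows that step 3 then returns $V_1$ and $U_1$.
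\end{proof}

It remains to construct polynomially many vectors $h$, one of which is accurate.

\subsection{A Linear Program}

Suppose that $\delta^2n\ge Cp\sqrt{NL}$. As $p^2N\ge\delta^2n$, this implies $L\le p\sqrt{NL}$. Let $G=G(A[I_1,J_1])$ and $Q=P[I_1,J_1]$. For each $i\in I_1$, solve
\[
\min_{h\in\cH}\ \sum_ah_a(G_{aa}-2G_{ai}+G_{ii}).
\]
By Lemma~\ref{lem:twin}, the coefficient of $h_a$ is $\|Q_a-Q_i\|^2+O(p\sqrt{NL})$. If $i\in U_1$, comparison with $h_0$ and Jensen's inequality give
\[
\|Q^Th-Q_i\|^2\le\sum_ah_a\|Q_a-Q_i\|^2\lesssim p\sqrt{NL}\le\delta^2n/C .
\]
By \eqref{eq:transfer}, $h$ is accurate. This handles the second term of \eqref{eq:II}, and transposition handles the third.

\subsection{A Quadratic Program}

Now suppose the first term attains the minimum in \eqref{eq:II}. By symmetry we may take $M\le N$. Let $B=A[I_1,J_1]$ and $G_\lambda=G(B)+\lambda I$. Let $\cS$ be the span of the top $r$ eigenvectors of $G(A[I_1,J_0])$. For $i\in I_2$, let $y$ be the row $A[i,J_1]$, viewed as a column vector. We solve
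\begin{equation}\label{eq:qp}
\min_{\beta\in\cS,\ h\in\cH}\ \beta^TG_\lambda\beta-2\beta^TBy+(h-\beta)^TG_\lambda(h-\beta).
\end{equation}
The algorithm tries every $i$, every $r$, and every power of two $\lambda\in[1,MN]$ for which $G_\lambda\succeq0$.

For the analysis, put
\[
\tau=\sqrt{(p^*M+L)(p^*N+L)}+p(m+n)L,\qquad r=\min\{\rank P,\lceil\tau\rceil\},
\]
and take $\lambda$ with $\tau\delta^2mn\le\lambda^2\le4\tau\delta^2mn$. The hypotheses give $\delta^2mn\ge C\tau/3$. So both $\tau/\lambda$ and $\lambda/(\delta^2mn)$ are $O(C^{-1/2})$. We will use $\rank P\le2M/m$, and that $\tau$ is at least each of $p^*M$, $p^*\sqrt{MN}$, $p(m+n)L$ and $L^2$.

Let $Q=\E B$ and $Z=B-Q$. Let $\Pi$ be the orthogonal projection onto the row space of $Q$, and put $F=B\Pi=Q+Z\Pi$.

\subsubsection{A Bound on the Gram Matrix}

\begin{lemma}\label{lem:F}
W.h.p.\ $\|Z\Pi\|^2\lesssim\tau$ and $\|G(B)-FF^T\|\lesssim\tau$. The same holds with $J_0$ in place of $J_1$. Moreover, $\|Q^Tw\|^2\lesssim\tau\|w\|^2$ for all $w\perp\cS$.
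\end{lemma}

\begin{proof}
Vectors in the range of $\Pi$ are constant on column blocks, so $\sum_{j\in V_1\cap J_1}\Pi_{jj}\le1$. Hence each centered row $z$ of $A[[M],J_1]$ satisfies
\begin{equation}\label{eq:Piz}
\E\|\Pi z\|^2\le p+p^*\rank P\le3\tau/m .
\end{equation}
By convex concentration, $\|\Pi z\|^2\lesssim\tau/m+L$. Also $\|\E Z^TZ\|\le pm+p^*M$. The matrix Chernoff bound gives $\|Z\Pi\|^2\lesssim pm+p^*M+(\tau/m+L)L\lesssim\tau$.

Next, $G(B)-FF^T=ZZ^T-\hat D(B)-Z\Pi Z^T$. Split $Z$ into the columns $Z'$ in $V_1$ and the remaining columns $Z''$. Applying Lemma~\ref{lem:gram} to the rows of $Z'$ inside and outside $U_1$ gives $\|Z'\|^2\lesssim p(m+n)+p^*M+L\lesssim\tau$. Clearly $\|\E Z'Z'^T\|\le pn$. The same lemma gives $\|Z''Z''^T-\E Z''Z''^T\|\lesssim\tau$. Lemma~\ref{lem:twin}, with $d\le pn+p^*N$, gives $\|\hat D(B)-\E ZZ^T\|\lesssim\tau$. This proves the second bound.

Let $Q_0,F_0$ be the corresponding matrices for $J_0$, and let $s_i$ denote singular values. The matrix $Q_0$ is a rank-one matrix plus a matrix with entries in $[0,p^*]$. So either $s_{r+1}(Q_0)=0$, or $r\ge\tau$ and $s_{r+1}(Q_0)^2\le p^{*2}MN/r\le\tau$. For a unit vector $w\perp\cS$, Weyl's inequalities give
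\[
\|F_0^Tw\|^2\le s_{r+1}(F_0)^2+O(\tau)\lesssim\tau .
\]
Thus $\|Q_0^Tw\|^2\lesssim\tau$, and \eqref{eq:transfer} transfers this bound to $Q$.
\end{proof}

\subsubsection{Choice of the Row $i$}

Let $\Pi_\cS$ be the orthogonal projection onto $\cS$.

\begin{lemma}\label{lem:anchor}
W.h.p.\ there is $i\in U_1\cap I_2$ for which $z=y-\E y$ satisfies $\|\Pi z\|^2\lesssim\tau/m$ and $\|\Pi_\cS Zz\|^2\lesssim\lambda^2/m$.
\end{lemma}

\begin{proof}
The objects $\cS$, $Z$ and $z$ are independent. Given $\cS$ and $Z$, the mean of $\|\Pi_\cS Zz\|^2$ is at most
\[
Y=\sum_{j\in J_1}\mu_j\|\Pi_\cS Ze_j\|^2 .
\]
Given $\cS$, the terms of $Y$ are independent and $\E Y\le r(p^{*2}N+p^2n)$. Here $rp^{*2}N\le2\tau^2/m$. If $p\le2p^*$, then $rp^2n\le8\tau^2/m$. Otherwise $p\le2\delta$, and $rp^2n\le8\tau\delta^2n\le8\lambda^2/m$.

W.h.p.\ each term of $Y$ is $\lesssim p(pm+p^*M+L)\lesssim p\tau$. The Chernoff bound then gives $Y\lesssim\lambda^2/m+p\tau L\lesssim\lambda^2/m$. Condition on such $\cS$ and $Z$. By \eqref{eq:Piz} and Markov's inequality, each $i\in U_1\cap I_2$ has both properties with probability at least $1/2$. There are at least $m/3\ge CL/3$ independent trials.
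\end{proof}

\subsubsection{Completing the Proof of Theorem~\ref{thm:all}}

Fix $i$ as in Lemma~\ref{lem:anchor}, so that $y=Q^Th_0+z$. Put $\xi=\Pi_\cS Z(I-\Pi)z$. By the last two lemmas,
\[
\|\xi\|\le\|\Pi_\cS Zz\|+\|Z\Pi\|\,\|\Pi z\|\lesssim\lambda/\sqrt m .
\]
The matrix $\Lambda=G_\lambda-FF^T$ satisfies $\frac\lambda2I\preceq\Lambda\preceq2\lambda I$, so \eqref{eq:qp} is convex. Since $By=F\Pi y+Z(I-\Pi)z$, its objective plus the constant $\|\Pi y\|^2$ equals
\[
\|F^T\beta-\Pi y\|^2+\|F^T(h-\beta)\|^2+\beta^T\Lambda\beta+(h-\beta)^T\Lambda(h-\beta)-2\beta^T\xi .
\]
Evaluate this at $h=h_0$ and $\beta=\Pi_\cS h_0$. With $w=h_0-\beta\perp\cS$, we have $F^T\beta-\Pi y=-Q^Tw+\Pi Z^T\beta-\Pi z$. By Lemma~\ref{lem:F}, every term is $O(\lambda/m)$.

For every $\beta$, we have $\beta^T\Lambda\beta-2\beta^T\xi\ge-2\|\xi\|^2/\lambda\ge-O(\lambda/m)$. So at a minimizer the first two terms are $O(\lambda/m)$, and $\|F^Th-\Pi y\|^2\lesssim\lambda/m$. Therefore
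\[
\|Q^Th-Q^Th_0\|^2=\|(F^Th-\Pi y)+\Pi z-\Pi Z^Th\|^2\lesssim\lambda/m\lesssim C^{-1/2}\delta^2n .
\]
By \eqref{eq:transfer}, $h$ is accurate for large $C$. Lemma~\ref{lem:round} finishes the proof.\qed

\begin{proof}[Proof of Lemma~\ref{lem:uniq}]
A competitor that replaces $a$ rows and $b$ columns trades $d\ge(a+b)\min\{m,n\}/2$ planted entries for $d$ other entries. By Bernstein's inequality, it is at least as dense as the planted block with probability at most $\exp(-cd(p-p^*)^2/p)$, for an absolute $c>0$. For large $C$ this is at most $e^{-5(a+b)L}$. There are at most $e^{2(a+b)L}$ such competitors. Sum over $a+b\ge1$.
\end{proof}

\section{Derivation of the Sharp Recovery Guarantee}

To prove Theorem~\ref{thm:sharp}, we shrink the set of candidate rows from $M$ to $O(m)$. The smaller instance is far above its threshold, so Theorem~\ref{thm:all} solves it.

In this section implicit constants depend on $\eps$, and $M$ is large in terms of $\eps$. Put
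\[
\eta=\frac\eps{10},\quad \theta=\sigma(MN)^{1/4},\quad \kappa=\Big(\frac NM\Big)^{1/4},\quad K=\frac Mm,\quad L=\log(MN),\quad \Gamma=M^{\eps/4}.
\]
Then $K\ge\Gamma^4$ and $K/\sqrt M\le\Gamma^{-4}$. The main step is to construct a linear map of small effective rank that retains all signal above $\theta$.

\begin{proposition}\label{prop:filter}
Let $B$ be an $M\times N$ matrix of independent Bernoulli variables with variances at most $\sigma^2$. Suppose that $Q=\E B$ has rank at most $K$, and that every row and column of $Q$ occurs at least twice. From $B$ one can compute in polynomial time a matrix $\Phi\in\R^{N\times M}$ such that, with probability $1-O(1/\Gamma)$,
\begin{gather}
\|\Phi\|\lesssim\kappa L^2,\qquad\|\Phi\|_F\lesssim\kappa L^3\sqrt K,\label{eq:Phi1}\\
\|Q^Tw\|\le(1+2\eta)\theta\|w\|+4\|\Phi^TQ^Tw\|\quad\text{for all }w\in\R^M.\label{eq:Phi2}
\end{gather}
\end{proposition}

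\subsection{Construction of $\Phi$}

We index the rows and columns of $B$ together, as the $M+N$ vertices of a complete bipartite graph. Put
\[
\cB=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad \cQ=\E\cB,\qquad\cZ=\cB-\cQ,\qquad\Sigma=\begin{pmatrix}I_M&0\\0&\kappa^{-1}I_N\end{pmatrix}.
\]
Subscripts such as $[\,\cdot\,]_{21}$ refer to this block structure. Let $\hat D_1$ be $\hat D(B)$ with its diagonal clipped to $[0,\sigma^2N]$, and let $\hat D_2$ be $\hat D(B^T)$ clipped to $[0,\sigma^2M]$. With $\hat D=\mathrm{diag}(\hat D_1,\hat D_2)$, define
\[
H(t)=I-t\cB+t^2\hat D .
\]
This is a version of the Bethe Hessian of \cite{SKZ}, with estimated variances in place of degrees. We evaluate it only at nonreal $t$.

Let $\ell\lesssim L$ be the least even integer with $(1+\eta)^\ell\ge N^2$. Let
\[
\mathbb T=\{e^{\mathrm i\pi(2j-1)/(2\ell)}:1\le j\le\ell\},\qquad \mathcal R=\{2^j(1+\eta)\theta:\ 0\le j\le\lceil\log_2N\rceil\}.
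\]
For $\omega\in\mathbb T$, the numbers $\omega^2$ are the $\ell$th roots of $-1$. We have $|\mathrm{Im}\,\omega|\ge1/\ell$ and $|\mathrm{Im}\,\omega^2|\ge1/\ell$. Set
\begin{equation}\label{eq:defPhi}
\Psi=-\frac1\ell\sum_{\rho\in\mathcal R}\sum_{\omega\in\mathbb T}\omega\,[H(\omega/\rho)^{-1}]_{21},\qquad\Phi=\mathrm{Re}\,\Psi .
\end{equation}
The inner sum is a rational filter of the kind used in contour eigensolvers \cite{SS}. The outer sum treats every scale of singular values.

Below, $t=\omega/\rho$ is one of these $O(L^2)$ points, $H=H(t)$, and $\alpha=\theta/\rho\le1/(1+\eta)$.

\subsection{A Deterministic Bound on $H^{-1}$}

The next lemma holds for every real matrix $B$, however large. It is a quantitative bipartite form of the argument of Kotani and Sunada \cite{KS} that locates the nonreal poles of graph zeta functions.

\begin{lemma}\label{lem:det}
$H$ is invertible and $\|\Sigma H^{-1}\Sigma\|\le2\ell/(1-\alpha^2)\lesssim L$.
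\end{lemma}

\begin{proof}
Let $\xi=(x,y)$ be a complex vector and $H\xi=(f,g)$. The terms containing $B$ cancel in
\[
\zeta:=\bar\omega\,x^*f-\omega\,g^*y=\bar\omega\big(\|x\|^2-\rho^{-2}y^*\hat D_2y\big)-\omega\big(\|y\|^2-\rho^{-2}x^*\hat D_1x\big).
\]
Both brackets are real and $|\mathrm{Im}\,\omega^2|\ge1/\ell$, so each has modulus at most $\ell|\zeta|$. We have $\rho^{-2}\sigma^2M=\alpha^2\kappa^{-2}$ and $\rho^{-2}\sigma^2N=\alpha^2\kappa^2$. Since $\kappa\ge1$, it follows that
\[
\|x\|^2\le\alpha^2\kappa^{-2}\|y\|^2+\ell|\zeta|,\qquad\kappa^{-2}\|y\|^2\le\alpha^2\|x\|^2+\ell|\zeta| .
\]
Adding gives $(1-\alpha^2)\|\Sigma\xi\|^2\le2\ell|\zeta|\le2\ell\|\Sigma\xi\|\,\|\Sigma^{-1}H\xi\|$.
\end{proof}

\subsection{An Approximate Inverse for the Noise}

We use sums over self-avoiding paths, as in \cite{Mas}, but only in the analysis. For a walk $\wp$, let $\cZ_\wp$ be the product of the entries of $\cZ$ along it. Let $W_d[a,b]$ be the sum of $\cZ_\wp$ over the self-avoiding paths with $d$ edges from $a$ to $b$, with $W_0=I$ and $W_{-1}=0$. Put
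\[
R=\sum_{d=0}^\ell t^dW_d,\qquad E=(I-t\cZ+t^2\hat D)R-I,
\]
so that
\begin{equation}\label{eq:HR}
HR=I+E-t\cQ R .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the range of $\cQ$. It has rank at most $2K$. It is block diagonal, so it commutes with $\Sigma$. Let $E_1$ consist of the first $M$ columns of $E$.

\begin{lemma}\label{lem:saw}
With probability $1-O(1/\Gamma)$, at every point $t$ in \eqref{eq:defPhi},
\begin{align*}
\|\Sigma R\Pi\|&\le\Gamma\sqrt K,& \|\Sigma^{-1}E\Pi\|&\le\Gamma\alpha\sqrt{K/M},\\
\|\Sigma^{-1}E_1\|_F&\le\Gamma,& \|\Sigma^{-1}\Pi(R-I)\Pi\|&\le\Gamma\alpha K/\sqrt M .
\end{align*}
\end{lemma}

\begin{proof}
Let $\pi_a=M^{-1/2}$ if $a$ is a row and $\pi_a=N^{-1/2}$ if $a$ is a column. Then $\Sigma_{aa}^2=\sqrt M\pi_a$ and $\sum_a\pi_a^2=2$. For $d\ge1$, there are at most $(MN)^{d/2}\pi_a\pi_b$ walks with $d$ edges from $a$ to $b$. Products of entries of $\cZ$ over distinct edge sets are orthogonal in $L^2$. Fix real unit vectors $x,y$.

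\emph{Paths.} A path is determined by its edge set up to orientation. So for $d\ge1$, $\E(W_dx)_a^2\le\theta^{2d}\pi_a\sum_b\pi_bx_b^2\le\theta^{2d}\pi_a/\sqrt M$, and
\begin{equation}\label{eq:W}
\E\|\Sigma W_dx\|^2\le2\theta^{2d},\qquad \E(y^T\Sigma^{-1}W_dx)^2\le2\theta^{2d}\sum_{a,b}\frac{\pi_ay_a^2}{\Sigma_{aa}^2}\,\pi_bx_b^2\le\frac{2\theta^{2d}}M .
\end{equation}
Since $|t|\theta=\alpha\le1/(1+\eta)$, Minkowski's inequality gives
\begin{equation}\label{eq:R}
\E\|\Sigma Rx\|^2\lesssim1,\qquad\E|y^T\Sigma^{-1}(R-I)x|^2\lesssim\alpha^2/M .
\end{equation}

\emph{A recursion.} Let $D$ be diagonal with $D_{aa}=\sum_c\cZ_{ac}^2$. The entry $(\cZ W_{d-1})[a,b]$ sums over the walks $a,c_0,\dots,c_{d-1}=b$ in which the $c_i$ are distinct. Either $a$ is none of the $c_i$, or $a=c_1$, or $a=c_i$ for some $i\ge3$. Hence, for $d\ge1$,
\[
\cZ W_{d-1}=W_d+(DW_{d-2}-T'_d)+T_d .
\]
Here $T_d$ collects the third case, and
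\[
T'_d[a,b]=\sum_\wp\cZ_\wp\sum_{c\in\wp}\cZ_{ac}^2,
\]
where $\wp$ runs over the self-avoiding paths with $d-2$ edges from $a$ to $b$. Summing the recursion gives
\begin{equation}\label{eq:E}
E=\sum_{d=1}^{\ell+1}t^d(T'_d-T_d)-t^{\ell+1}W_{\ell+1}+t^{\ell+2}DW_\ell+t^2(\hat D-D)R .
\end{equation}

\emph{The terms $T_d$.} A walk in $T_d[a,b]$ is a cycle through $a$ followed by a path, and its edges are distinct. Given $a$, at most two such walks share an edge set. If $b\ne a$, one interior vertex is forced to equal $a$, so there are at most $d(MN)^{d/2}\pi_a^3\pi_b$ walks. If $b=a$, there are at most $(MN)^{d/2}\pi_a^2$. Thus
\[
\E\|\Sigma^{-1}T_dx\|^2\le2\theta^{2d}\sum_a\frac{d\pi_a^3/\sqrt M+\pi_a^2x_a^2}{\sqrt M\pi_a}\lesssim\frac{d\,\theta^{2d}}M .
\]

\emph{The terms $T_d'$.} These vanish for $d\le2$. The matrix $T'_3$ has entries $\cZ_{ab}^3$, so $\|\Sigma^{-1}T'_3\|\le\kappa\sqrt{MN}=\sigma^{-3}\theta^3/\sqrt M$.

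For $d\ge4$, condition on the entries incident to $a$. Removing the first edge $ac$ of $\wp$ leaves a path with at least one edge that avoids $a$. Its coefficient in $(T'_dx)_a$ has modulus at most $d|\cZ_{ac}||x_b|$, and at most two $\wp$ leave the same edge set. So $\E(T'_dx)_a^2\le2d^2\theta^{2d-4}\pi_a/\sqrt M$, and
\[
\E\|\Sigma^{-1}T'_dx\|^2\le2d^2\theta^{2d-4}\,\frac{M+N}M\lesssim\frac{d^2\theta^{2d}}M .
\]

\emph{The remaining terms.} We have $\|D\|\le N$, $|t|\le\alpha$ and $\alpha^\ell\le N^{-2}$. By \eqref{eq:W}, the two middle terms of \eqref{eq:E} contribute $O(\kappa^2N\alpha^{\ell+1})=O(\alpha/\sqrt M)$ to the $L^2$ norm of $\Sigma^{-1}Ex$.

By Lemma~\ref{lem:twin} and Bernstein's inequality, $|\hat D_{aa}-D_{aa}|$ is $O(\sqrt{NL})$ for all rows and $O(\sqrt{ML})$ for all columns, on an event $\mathcal G$ of probability $1-O(e^{-2L})$. (Clipping can only move $\hat D_{aa}$ closer to $\E D_{aa}$.) On $\mathcal G$,
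\[
\|\Sigma^{-1}t^2(\hat D-D)\Sigma^{-1}\|\lesssim|t|^2\sqrt{NL}\lesssim\alpha\sqrt{L/M}.
\]
Combining these estimates with \eqref{eq:R} yields
\begin{equation}\label{eq:Ex}
\E\big[1_{\mathcal G}\|\Sigma^{-1}Ex\|^2\big]\lesssim\alpha^2L/M .
\end{equation}

Now sum \eqref{eq:R} and \eqref{eq:Ex} over an orthonormal basis of the range of $\Pi$, and sum \eqref{eq:Ex} over the first $M$ coordinate vectors. By Markov's inequality, each claimed bound fails on $\mathcal G$ with probability $O(L/\Gamma^2)$, even in Frobenius norm. A union bound over the $O(L^2)$ points completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:filter}}

We work on the event of Lemma~\ref{lem:saw}.

\subsubsection{A Bound on $\Phi$}

Lemma~\ref{lem:det} gives $\|[H^{-1}]_{21}\|\lesssim\kappa L$, so $\|\Psi\|\lesssim\kappa L^2$. By \eqref{eq:HR},
\[
H^{-1}=R-H^{-1}E+tH^{-1}\cQ R .
\]
We substitute the three terms into \eqref{eq:defPhi}.
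\begin{itemize}
\item The first contributes zero. Indeed, $[R]_{21}$ contains only odd powers $t^d$ with $d<\ell$, and $\sum_{\omega\in\mathbb T}\omega^{d+1}=0$ for these $d$.
\item The second contributes a matrix of Frobenius norm $O(\kappa L^2\Gamma)$, by Lemmas~\ref{lem:det} and~\ref{lem:saw}.
\item The third contributes a matrix of rank $O(KL^2)$.
\end{itemize}
By the Eckart--Young theorem, $\|\Psi\|_F^2\lesssim KL^2\|\Psi\|^2+\kappa^2L^4\Gamma^2\lesssim\kappa^2L^6K$. Taking real parts increases neither norm, so \eqref{eq:Phi1} holds.

\subsubsection{The Action of $\Phi$ on the Signal}

Let $G_*=(I-t\cQ)^{-1}\Pi$ be the noiseless resolvent. As $\cQ$ is real symmetric and $|\mathrm{Im}\,\omega|\ge1/\ell$,
\begin{equation}\label{eq:G}
\|G_*\|\le\ell,\qquad\|\cQ G_*\|=\rho\|G_*-\Pi\|\le2\ell\rho .
\end{equation}
Neither bound depends on $\|Q\|$. We now compare $\Pi H^{-1}\Pi$ with $G_*$.

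Write $\chi=\alpha K/\sqrt M$. By Lemma~\ref{lem:saw}, $\|\Pi R\Pi-\Pi\|\le\Gamma\chi\le1/2$. Let $X$ be the inverse of $\Pi R\Pi$ on the range of $\Pi$, extended by zero, so that $\|X\|\le2$. Put
\[
\tilde R=RX,\qquad\tilde E=(X-\Pi)+EX .
\]
Since $X-\Pi=\Pi(I-R)\Pi X$, the lemma gives $\|\Sigma^{-1}(X-\Pi)\|\le2\Gamma\chi$ and $\|\Sigma^{-1}\tilde E\|\le4\Gamma\chi$.

By construction $\Pi\tilde R=\Pi$, and so $\cQ\tilde R=\cQ$. Then \eqref{eq:HR} gives $H\tilde R=(I-t\cQ)\Pi+\tilde E$, that is,
\[
H^{-1}\Pi=\tilde RG_*-H^{-1}\tilde EG_* .
\]
Both $H$ and $G_*$ equal their transposes, so also $\Pi H^{-1}=G_*\tilde R^T-G_*\tilde E^TH^{-1}$. Together these give
\[
\Pi H^{-1}\Pi=G_*-G_*\Xi G_*,\qquad \Xi=\tilde R^T\tilde E-\tilde E^TH^{-1}\tilde E .
\]
The matrix $\tilde R^T\tilde E=(X-\Pi)+(\Sigma\tilde R)^T\Sigma^{-1}EX$ has norm at most $6\Gamma^2\chi$. By Lemma~\ref{lem:det}, $\|\tilde E^TH^{-1}\tilde E\|\lesssim L\Gamma^2\chi^2$. So $\|\Xi\|\lesssim L\Gamma^2\chi$. Using \eqref{eq:G} and $\rho\chi\le\theta\Gamma^{-4}$, we obtain
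\begin{equation}\label{eq:iso}
\|\cQ H^{-1}\Pi-\cQ G_*\|\lesssim L^3\theta/\Gamma^2 .
\end{equation}

Let $Y=(QQ^T)^{1/2}$. The $(1,1)$ blocks in \eqref{eq:iso} are given by
\[
[\cQ H^{-1}\Pi]_{11}=Q[H^{-1}]_{21}[\Pi]_{11},\qquad\omega[\cQ G_*]_{11}=\rho\big((I-t^2Y^2)^{-1}-I\big).
\]
For $u\ge0$, partial fractions give $\frac1\ell\sum_{\omega\in\mathbb T}(1-\omega^2u)^{-1}=(1+u^\ell)^{-1}$. Summing \eqref{eq:iso} as in \eqref{eq:defPhi} and taking real parts therefore shows that
\[
\|Q\Phi[\Pi]_{11}-\varphi(Y)\|\lesssim\frac{L^4\theta}{\Gamma^2}=o(\theta),\qquad\varphi(x)=\sum_{\rho\in\mathcal R}\rho\,\frac{(x/\rho)^{2\ell}}{1+(x/\rho)^{2\ell}} .
\]
If $(1+\eta)\theta\le x\le N$, some $\rho\in\mathcal R$ satisfies $\rho\le x<2\rho$, and then $\varphi(x)\ge\rho/2\ge x/4$. Since $\|Y\|\le N$, we have $x\le(1+\eta)\theta+4\varphi(x)$ on the spectrum of $Y$. Hence
\[
\|Q^Tw\|=\|Yw\|\le(1+\eta)\theta\|w\|+4\|\varphi(Y)w\|\le(1+\eta+o(1))\theta\|w\|+4\|\Phi^TQ^Tw\| .
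\]
This proves \eqref{eq:Phi2}.\qed

\subsection{Completing the Proof of Theorem~\ref{thm:sharp}}

The algorithm has four steps. Step 3 uses the dissimilarity measure of \cite{PECOK}. Let $\beta=\kappa L^4$.
\begin{enumerate}
\item Assign each row independently to $I_0$, $I_1$ or $I_2$, with probabilities $1-2\eta$, $\eta$ and $\eta$.
\item Let $B$ be $A$ with the rows outside $I_0$ set to zero. Compute $\Phi$ from $B$, and put $y_a=\Phi^TA_a$ for $a\notin I_0$.
\item Join $a,a'\in I_1$ by an edge if $|\ip{y_a-y_{a'}}{y_c-y_{c'}}|\le2\beta\|y_c-y_{c'}\|$ for all $c,c'\in I_2$.
\item For each connected component $S$ and each $m'\le|S|$, run the algorithm of Theorem~\ref{thm:all} on $(A[S,[N]],m',n)$. For each column set returned, list it together with the $m$ rows of $A$ that have the largest sums over it.
\end{enumerate}

W.h.p.\ every $|U_r\cap I_j|$ is within a factor $1\pm\eta$ of its mean, and we fix such a split. By \eqref{eq:sharp}, $n\ge\delta^2n\ge\sigma^2K\gg L$. So all rows and columns of $Q=\E B$ are repeated. Also $\rank Q\le K$, as there are at most $K$ row blocks. We condition on a matrix $\Phi$ that satisfies Proposition~\ref{prop:filter}.

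\subsubsection{The Edges of the Graph}

For $a\in U_r\setminus I_0$, write $y_a=\nu_r+\zeta_a$, where $\nu_r=\Phi^TP_a$. The vectors $\zeta_a$ are independent. For a fixed $x$, Hoeffding's inequality gives $|\ip{\zeta_a}x|\lesssim\sqrt L\,\|\Phi x\|$ with probability $1-O(e^{-10L})$. Apply this with $x$ a coordinate vector, a difference $\nu_r-\nu_{r'}$, or a difference $y_c-y_{c'}$. By \eqref{eq:Phi1}, w.h.p.
\[
\|\zeta_c\|\le\beta\sqrt K,\qquad|\ip{\zeta_c}{\nu_r-\nu_{r'}}|\le\beta\|\nu_r-\nu_{r'}\|,\qquad|\ip{\zeta_a}{y_c-y_{c'}}|\le\beta\|y_c-y_{c'}\|
\]
for all $a\in I_1$, all $c,c'\in I_2$ and all $r,r'$. By the last bound, rows of the same block are adjacent. So every component is a union of sets $U_r\cap I_1$.

Suppose that $a\in U_r$ and $a'\in U_{r'}$ are adjacent, and let $x=\nu_r-\nu_{r'}$. Taking $c\in U_r\cap I_2$ and $c'\in U_{r'}\cap I_2$ gives
\[
\|x\|^2-2\beta\|x\|\le\ip x{y_c-y_{c'}}\le4\beta\|y_c-y_{c'}\|\le4\beta(\|x\|+2\beta\sqrt K).
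\]
Since $\theta/\sqrt m=\sigma\kappa\sqrt K$ and $K\ge M^\eps$, adjacent blocks satisfy
\begin{equation}\label{eq:edge}
\|\nu_r-\nu_{r'}\|\le9\beta K^{1/4}=o(\theta/\sqrt m).
\end{equation}

\subsubsection{The Component of the Planted Block}

Let $S$ be the component containing $U_1\cap I_1$. We claim that the other blocks meeting $S$ have total size less than $m/\eta$.

Suppose not. Add these blocks in breadth-first order from $U_1$, until their union $U'$ has at least $m/\eta$ rows. Each block has at least $m$ rows, so at most $\lceil1/\eta\rceil$ blocks are added. By \eqref{eq:edge}, each of them has $\|\nu_r-\nu_1\|=o(\theta/\sqrt m)$. Consider
\[
w=\frac{\1_{U_1\cap I_0}}{|U_1\cap I_0|}-\frac{\1_{U'\cap I_0}}{|U'\cap I_0|},\qquad\|w\|^2\le\frac{1+\eta}{(1-3\eta)m}.
\]
The vector $\Phi^TQ^Tw$ is $\nu_1$ minus a convex combination of these $\nu_r$, so its norm is $o(\theta/\sqrt m)$. On the other hand, $(Q^Tw)_j\ge\delta$ for all $j\in V_1$. Inequality \eqref{eq:Phi2} and $\eta\le1/40$ now give
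\[
\delta^2mn\le\left(\frac{(1+2\eta)^2(1+\eta)}{1-3\eta}+o(1)\right)\theta^2\le(1+9\eta+o(1))\,\sigma^2\sqrt{MN}.
\]
This contradicts \eqref{eq:sharp} and proves the claim.

\subsubsection{Solving the Reduced Instance}

By the claim, $S$ belongs to a family that depends only on the split. Its members $S'$ are the unions of $U_1\cap I_1$ with sets $U_r\cap I_1$, over collections of other blocks of total size less than $m/\eta$. Such a collection has fewer than $1/\eta$ blocks, so the family has at most $e^{L/\eta}$ members.

Fix a member $S'$. Put $m'=|U_1\cap I_1|\ge\eta m/2$ and $L'=(1+1/\eta)L$. Then $A[S',[N]]$ is a planted submatrix model with gap at least $\delta$, and its row blocks have at least $m'/2$ rows. Condition \eqref{eq:I} holds with $L'$, because $\delta^2m\ge C_\eps\log N$ and $\delta^2n\gg L$. Condition \eqref{eq:II} holds because
\[
\delta^2m'n\gtrsim\sqrt{MN},\qquad\sqrt{(|S'|+L')(N+L')}\lesssim\sqrt{mN}=o(\sqrt{MN}).
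\]
By Theorem~\ref{thm:all} and a union bound, with probability at least $1-e^{-L}$ the algorithm returns the column set $V_1$ for every $S'$, and hence for $S$. By Bernstein's inequality, w.h.p.\ the $m$ rows with the largest sums over $V_1$ form $U_1$. The total failure probability is $O(1/\Gamma)$.\qed

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:nuc}]
The optimality conditions give a scalar $b$ and a matrix $W$, with $\|W\|\le1$ and $W^T\1_{U_1}=0$, such that
\[
(mn)^{-1/2}+W_{ij}\le\gamma A_{ij}-b\ \text{ on }U_1\times V_1,\qquad W_{ij}\ge\gamma A_{ij}-b\ \text{ elsewhere.}
\]
Averaging over $U_1\times V_1$ and over $U_1\times V_1^c$ gives $\gamma\hat q\le b\le\gamma\hat p-(mn)^{-1/2}$. Hence $\gamma(\hat p-\hat q)\sqrt{mn}\ge1$. Also $W_{ij}\ge\gamma(1-\hat p)$ wherever $A_{ij}=1$ outside the block. Each row of $W$ has norm at most $1$, so $\gamma^2(1-\hat p)^2d\le1$. Combine the two bounds on $\gamma$.
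\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We follow the method of \cite{KWB}. Put $\psi=\Delta^2/(q(1-q))$, and let $(u',v')$ be an independent copy of $(u,v)$. The functions $\prod_{(i,j)\in T}(A_{ij}-q)/\sqrt{q(1-q)}$, for $T\subseteq[M]\times[N]$, form an orthonormal basis under $\Pr_0$. Hence
\[
\sup_{\deg f\le D}\frac{(\E_1f)^2}{\E_0f^2}=\sum_{|T|\le D}\psi^{|T|}\Big(\E\prod_{(i,j)\in T}u_iv_j\Big)^2\le\sum_{d\le D}\frac{\psi^d}{d!}\,\E\ip u{u'}^d\;\E\ip v{v'}^d .
\]
The inequality adds the nonnegative terms that come from tuples with repeated entries.

The variable $X=\ip u{u'}$ is a hypergeometric variable minus its mean $x=m^2/M$. Comparison with the binomial distribution \cite[Theorem 4]{Hoef} gives, for $0<s<1$,
\[
\E e^{s|X|}\le2\exp\big(x(e^s-1-s)\big)\le2\exp\Big(\frac{xs^2}{2(1-s)}\Big).
\]
For $d\ge1$, take $s=\sqrt d/(\sqrt x+\sqrt d)$, so that the exponent is at most $d/2$. Since $|X|^d\le(d/(es))^de^{s|X|}$, we get
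\[
\E|X|^d\le2(d/e)^{d/2}(\sqrt x+\sqrt d)^d .
\]
The same holds for $\ip v{v'}$ with $x=n^2/N$. As $(d/e)^d\le d!$, the $d$th term of the sum is at most $4(1-\eps)^d$. The sum is therefore at most $4/\eps$.
\end{proof}

\section{Conclusions}

In the heterogeneous model of \cite{OAA}, a dense block can be recovered in polynomial time once its signal $\delta\sqrt{mn}$ exceeds $\sigma(MN)^{1/4}$, under the size and information conditions of Theorem~\ref{thm:sharp}. This holds however the other blocks are arranged. Below this value, a rank-one modulation of the background defeats low-degree polynomials.

Three limitations remain. The exact constant is proved only for dense matrices with $M^{1/2+\eps}\le m\le M^{1-\eps}$. The lower bound concerns low-degree polynomials rather than all efficient algorithms. Finally, unlike \eqref{eq:nuc}, our algorithms give no certificate of optimality, and we make no claim for the adversarial model of \cite{OAA}.

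\appendix
\section{Proof of Lemma~\ref{lem:gram}}\label{app}

We use the moment comparison method of \cite{BvH}, which was adapted to Gram matrices in \cite{CHZ}. Let $d=\lceil L\rceil$, $M'=\lceil qM\rceil+2d$ and $N'=\lceil qN\rceil+2d$. Let $Y$ be an $M'\times N'$ matrix whose entries independently equal $2$ with probability $1/5$ and $-1/2$ otherwise. They have mean $0$ and variance $1$. They also satisfy $Y_{ij}^2-1=\frac32Y_{ij}$ and $\E Y_{ij}^a\ge1$ for all $a\ge2$.

Expand $\E\tr(ZZ^T-\E ZZ^T)^{2d}$ as a sum over closed walks. Each term is a product, over the distinct entries visited, of factors $\E[Z_{ij}^a(Z_{ij}^2-\E Z_{ij}^2)^b]$. If $Z_{ij}$ has parameter $q_{ij}$, then $Z_{ij}^2-\E Z_{ij}^2=(1-2q_{ij})Z_{ij}$. So a factor vanishes if $a+b=1$, and has modulus at most $q$ if $a+b\ge2$. The corresponding factor for $Y$ vanishes if $a+b=1$, and is at least $1$ if $a+b\ge2$.

Group the walks by their pattern of repeated indices. A pattern with $r$ distinct rows and $s$ distinct columns is connected, so it visits at least $r+s-1$ entries. If it has no factor with $a+b=1$, it contributes at most $M(qM)^{r-1}(qN)^s$ for $Z$. Since $r,s\le2d$, it contributes at least $(qM)^{r-1}(qN)^s$ for $Y$. Therefore
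\[
\E\|ZZ^T-\E ZZ^T\|^{2d}\le M\,\E\tr(YY^T-N'I)^{2d}\le MM'\,\E\|YY^T-N'I\|^{2d}.
\]
By the covariance bound for sub-Gaussian matrices \cite[Theorem 4.6.1 and its proof]{Ver}, for every $u\ge0$,
\[
\|YY^T-N'I\|\lesssim\sqrt{N'}(\sqrt{M'}+u)+(\sqrt{M'}+u)^2
\]
with probability at least $1-2e^{-u^2}$. Integrating this tail and using $d\le M'$ shows that the $L^{2d}$ norm of $\|YY^T-N'I\|$ is $O(\sqrt{M'N'}+M')$. As $MM'\le e^{O(d)}$, Markov's inequality gives the first claim with failure probability at most $e^{-10L}$. The second claim follows from $\|\E ZZ^T\|\le qN$.\qed

\end{document}
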